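# Strong and Standard Subgradients in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgradient in the Wasserstein space can be tested against optimal transport plans or against all transport plans. The second choice gives the *strong* subgradients and normal cones that appear in the optimality conditions of Lanzetti, Terpin, and Dörfler. For subgradients induced by maps, the two tests are known to agree. We settle the case of subgradients that split mass: the tests agree for all functionals exactly when mass is split only at atoms. Every other tangent vector is a regular subgradient of a Lipschitz functional for which it is not even a limit of strong subgradients. The same condition decides whether the fuzzy sum rule holds. Consequently, in every dimension $d\ge2$, the standard subgradient violates the sum rule for Lipschitz functionals, the standard normal cone violates the intersection rule, and the strong optimality conditions are strictly sharper than the standard ones. On the real line, the two theories coincide.

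## 1 Main result

Let $\mathcal J$ be a functional on the Wasserstein space $\mathcal P_2(\mathbb R^d)$, to be minimized over a closed set $\mathcal C$. Under suitable qualification and compactness assumptions, Lanzetti, Terpin, and Dörfler [1] show that a minimizer $\mu^*$ satisfies
$$
\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+N^s_{\mathcal C}(\mu^*)
\qquad\text{and hence}\qquad
\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+N_{\mathcal C}(\mu^*).
\tag{1.1}
$$
The subgradient $\partial\mathcal J$ and the normal cone $N_{\mathcal C}$ are defined through optimal plans. The strong normal cone $N^s_{\mathcal C}\subseteq N_{\mathcal C}$ is defined through all plans, and it is for this cone that [1] proves an intersection rule.

Are the strong objects really different? All of these objects are limits of regular ones at nearby measures. In a Hilbert space, such a limit erases the difference between proximal and Fréchet subgradients, so one might expect it to erase this difference too. We show that it does not, and we identify the obstruction.

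**Informal theorem (Splitting dichotomy).** *Let $\bar\xi$ be a tangent vector at $\bar\mu$.*

- *If $\bar\xi$ splits mass only at the atoms of $\bar\mu$, then it is a strong subgradient whenever it is a regular one, and the fuzzy sum rule for Lipschitz functionals holds at $\bar\xi$.*
- *Otherwise, $\bar\xi$ is a regular subgradient of a Lipschitz functional whose strong subgradients, at $\bar\mu$ and at all nearby measures, stay away from $\bar\xi$. Moreover, the fuzzy sum rule fails at $\bar\xi$.*

A planar example shows the mechanism. Let $\bar\mu$ be uniform on $[0,1]\times\{0\}$, and let $\bar\xi$ attach the arrows $\pm e_2$, with equal weights, to every point. Fix $0<\kappa s\ll\delta\ll s$ and cut the segment into intervals $[a,a+\delta)$. Place half of the mass of each interval at $(a+\kappa s,s)$ and the other half at $(a-\kappa s,-s)$.

The plan that chooses between these two destinations by a coin toss follows $\bar\xi$ almost exactly, and its inner product with $\bar\xi$ is $s$. The optimal plan has almost the same cost, but it sends the right half of each interval up and the left half down. It is induced by a map, so its inner product with $\bar\xi$ is zero. Optimal plans therefore miss a first-order motion in the direction $\bar\xi$. Most of our work consists in hiding such motions at all scales at once, for an arbitrary tangent vector, without creating strong subgradients close to $\bar\xi$ elsewhere.

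### 1.1 The broader context

The two tests express two views of the Wasserstein space. Optimal plans describe its geodesics, and thus its intrinsic geometry [2, 3]. Arbitrary plans describe perturbations of random variables, as in Lions' lift of a functional to $L^2$ [6, 10]. When the two views agree, the calculus of Hilbert spaces can be applied to intrinsically defined objects. For nonsmooth optimization, this agreement is needed for subgradients that split mass, because those of the squared Wasserstein distance do [1].

### 1.2 Related work

Plan-valued subdifferentials and their strong versions go back to Ambrosio, Gigli, and Savaré [2, Section 10.3]. For tangent subgradients induced by maps, the equivalence of the two tests is due to Ambrosio and Gangbo [5] and Gangbo and Tudorascu [6]. Versions for gradients appear in [7, Proposition 2.6] and [8, Section 4.7]. For general plans, [1, Section 2.5.1] notes that the regular notions agree at Dirac masses, and Vauthier [9] discusses both conventions. A map-valued Clarke subdifferential is developed in [11]. We know of no earlier characterization of when the two tests agree for plans, and of no example that separates the limiting objects.

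The directions in which tangent vectors can split mass were studied by Gigli [4], Sedjro and Westdickenberg [12], and Lott [13], and were determined for all measures by Aussedat [14]. Our Lemma A.2 is a weak form of Aussedat's theorem, for which we include a short proof. The example above exploits the classical density of maps among plans with a nonatomic first marginal [19, Theorem 1.32].

### 1.3 More details on the contributions

First, we show that every regular subgradient becomes strong once its arrows are averaged away from the atoms (Theorem 3.1). This contains the known cases of maps and Dirac masses. Second, we prove a quantitative converse for every tangent vector at every measure, with the optimal constant in the plane (Theorem 3.2). Third, we deduce the dichotomy and its consequences for the sum and intersection rules (Theorems 3.3 and 3.4). Finally, we compare the two conditions in (1.1) in Section 4. The proofs for Section 3 are in the appendix.

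## 2 Variations, subgradients, and normal cones

### 2.1 Preliminaries

We describe measures through random variables. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, $X\sim\mu$ if $X$ has law $\mu$, and $\mathcal J(X)$ for the value of $\mathcal J$ at the law of $X$. Probability spaces are enlarged whenever the gluing lemma [2, Lemma 5.3.2] requires it. Unless stated otherwise, convergence of measures and Lipschitz continuity of functionals refer to $W_2$.

A pair $(X,Y)$ is *optimal* if its law is an optimal plan for the quadratic cost. This holds if and only if $Y\in\partial\psi(X)$ a.s. for a proper lower semicontinuous convex function $\psi$ [18, Theorem 2.12]. In particular, optimality is preserved when a constant is added to $X$ or $Y$, and when $Y$ is replaced by $X+t(Y-X)$ with $t\in[0,1]$.

### 2.2 Variations

A *variation* $\xi$ at $\mu$ is the law of a square-integrable pair $(X,V)$ with $X\sim\mu$. Its norm is $\|V\|$ and its mean is $\mathbb EV$. The distance $W_\mu(\xi_1,\xi_2)$ is the minimum of $\|V_1-V_2\|$ over all triples with $(X,V_i)\sim\xi_i$. For sets of variations, $M_1+M_2$ consists of the laws of $(X,V_1+V_2)$ such that the law of $(X,V_i)$ lies in $M_i$. Scalars act on $V$.

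The *tangent space* $\mathrm{Tan}(\mu)$ is the $W_\mu$-closure of the variations for which $(X,X+tV)$ is optimal for some $t>0$. We attribute to a pair $(X,V)$ the properties of its law. By [3, Propositions 4.25 and 4.29],
$$
(X,V_1),\ (X,V_2)\text{ tangent}\quad\Longrightarrow\quad(X,a_1V_1+a_2V_2)\text{ tangent for all }a_1,a_2\in\mathbb R.
\tag{2.1}
$$

**Definition 2.1 (Diffuse splitting).** Let $(X,V)\sim\xi$ be a variation at $\mu$, let $A$ be the set of atoms of $\mu$, and put
$$
V^{\rm at}:=V\,\mathbf 1_{\{X\in A\}}+\mathbb E[V\,|\,X]\,\mathbf 1_{\{X\notin A\}}.
$$
We denote the law of $(X,V^{\rm at})$ by $\xi^{\rm at}$, and we call $\Delta(\xi):=\|V-V^{\rm at}\|$ the *diffuse splitting* of $\xi$.

Thus $\Delta(\xi)=0$ means that $\xi$ splits mass only at atoms.

### 2.3 Subgradients and normal cones

**Definition 2.2 (Subgradients and normals, after [1]).** Let $\mathcal J(\mu)$ be finite. A tangent vector $\xi\in\mathrm{Tan}(\mu)$ is a *regular subgradient*, written $\xi\in\hat\partial\mathcal J(\mu)$, if
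$$
\mathcal J(Y)-\mathcal J(\mu)\ge\mathbb E\langle V,Y-X\rangle-o(\|Y-X\|)
\tag{2.2}
$$
uniformly over the triples $(X,V,Y)$ with $(X,V)\sim\xi$ and $(X,Y)$ optimal. It is a *strong regular subgradient*, written $\xi\in\hat\partial^s\mathcal J(\mu)$, if the same holds without the requirement that $(X,Y)$ be optimal.

The set $\partial\mathcal J(\mu)$ of *general subgradients* consists of the $W_2$-limits of $\xi_k\in\hat\partial\mathcal J(\mu_k)$, where $\mu_k\to\mu$ and $\mathcal J(\mu_k)\to\mathcal J(\mu)$. Limits of strong regular subgradients form $\partial^s\mathcal J(\mu)$. Applied to the functional that equals $0$ on $\mathcal C$ and $+\infty$ elsewhere, these definitions give the normal cones $\hat N_{\mathcal C}$, $\hat N^s_{\mathcal C}$, $N_{\mathcal C}$, and $N^s_{\mathcal C}$.

Adding $Y\mapsto\langle u,\mathbb EY\rangle$ to a functional adds the constant $u$ to all four kinds of subgradients.

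Bounded sequences of subgradients need not have $W_2$-convergent subsequences. To separate our results from this issue, we use a quantity that does not require convergence.

**Definition 2.3 (Gap).** For a Lipschitz functional $\mathcal J$ and a variation $\bar\xi$ at $\bar\mu$, let
$$
\operatorname{gap}(\bar\xi,\mathcal J):=\inf\ \liminf_{k\to\infty}\|V_k-\bar V_k\|.
$$
The infimum runs over the sequences $(\bar X_k,\bar V_k,Y_k,V_k)$ such that $(\bar X_k,\bar V_k)\sim\bar\xi$, $\|Y_k-\bar X_k\|\to0$, and $(Y_k,V_k)$ is a regular subgradient of $\mathcal J$. Using strong regular subgradients instead defines $\operatorname{gap}^s(\bar\xi,\mathcal J)$.

By gluing, every $\xi\in\partial\mathcal J(\bar\mu)$ satisfies $W_{\bar\mu}(\xi,\bar\xi)\ge\operatorname{gap}(\bar\xi,\mathcal J)$, and likewise for $\partial^s$ and $\operatorname{gap}^s$.

## 3 Strong versus standard notions

We begin with the positive result, which needs no regularity of the functional.

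**Theorem 3.1 (Averaging makes subgradients strong).** *Let $\mathcal J:\mathcal P_2(\mathbb R^d)\to\bar{\mathbb R}$ be finite at $\mu$. If $\xi\in\hat\partial\mathcal J(\mu)$, then $\xi^{\rm at}\in\hat\partial^s\mathcal J(\mu)$.*

Every regular subgradient $\xi$ is therefore within $\Delta(\xi)$ of a strong one. Our main technical result says that this cannot be improved, up to a dimensional factor, even by moving the base point.

**Theorem 3.2 (Diffuse splitting creates a gap).** *Let $\bar\xi\in\mathrm{Tan}(\bar\mu)$ have mean $u$ and satisfy $\Delta(\bar\xi)>0$. Then $d\ge2$, and for every $\rho>0$ there are Lipschitz functionals $\mathcal J_1,\mathcal J_2$ with the following properties.*

*(i) $\bar\xi\in\hat\partial(\mathcal J_1+\mathcal J_2)(\bar\mu)$.*

*(ii) $\mathcal J_2(Y)=\lambda\,\mathbb E\varphi(Y-\mathbb EY)$, where $0<\lambda\le\rho$ and $\varphi$ is convex and $1$-Lipschitz. Moreover, $\mathcal J_1(Y+z)=\mathcal J_1(Y)+\langle u,z\rangle$ for all $z\in\mathbb R^d$.*

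*(iii) Both $\operatorname{gap}^s(\bar\xi,\mathcal J_1+\mathcal J_2)$ and $\operatorname{gap}(\bar\xi,\mathcal J_1)$ are at least $\Delta(\bar\xi)/\sqrt{d-1}-\rho$.*

The second gap in (iii) concerns *standard* subgradients. Since the subgradients of $\mathcal J_2$ have norm at most $\rho$, for small $\rho$ we obtain
$$
\hat\partial(\mathcal J_1+\mathcal J_2)(\bar\mu)\not\subseteq\partial\mathcal J_1(\bar\mu)+\partial\mathcal J_2(\bar\mu).
$$
So the sum rule fails even when one summand is a convex deviation functional with an arbitrarily small Lipschitz constant.

We say that the *fuzzy sum rule holds at $\bar\xi$* if the following is true for all $\rho>0$ and all Lipschitz $\mathcal J_1,\mathcal J_2$ with $\bar\xi\in\hat\partial(\mathcal J_1+\mathcal J_2)(\bar\mu)$. There are $(X,V)\sim\bar\xi$ and regular subgradients $(Y_i,V_i)$ of $\mathcal J_i$, on a common probability space, such that
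$$
\|Y_1-X\|\le\rho,\qquad\|Y_2-X\|\le\rho,\qquad\|V_1+V_2-V\|\le\rho.
$$

**Theorem 3.3 (Splitting dichotomy).** *For $\bar\mu\in\mathcal P_2(\mathbb R^d)$ and $\bar\xi\in\mathrm{Tan}(\bar\mu)$, the following are equivalent.*

*(a) $\Delta(\bar\xi)=0$.*

*(b) For every functional $\mathcal J$, $\bar\xi\in\hat\partial\mathcal J(\bar\mu)$ implies $\bar\xi\in\hat\partial^s\mathcal J(\bar\mu)$.*

*(c) For every Lipschitz functional $\mathcal J$, $\bar\xi\in\hat\partial\mathcal J(\bar\mu)$ implies $\bar\xi\in\partial^s\mathcal J(\bar\mu)$.*

*(d) The fuzzy sum rule holds at $\bar\xi$.*

We next turn to constraint sets. Following [1], we call a set *sequentially normally compact* (SNC) if, along convergent sequences in the set, narrow convergence of strong regular normals implies their $W_2$-convergence.

**Theorem 3.4 (Normal cones).** *Let $\bar\xi\in\mathrm{Tan}(\bar\mu)$ have nonzero mean and satisfy $\Delta(\bar\xi)>0$.*

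*(i) There is a closed set $\mathcal C\ni\bar\mu$ with $\bar\xi\in\hat N_{\mathcal C}(\bar\mu)\setminus N^s_{\mathcal C}(\bar\mu)$.*

*(ii) There are closed sets $\mathcal C_1,\mathcal C_2\ni\bar\mu$ such that $\mathcal C_2$ is SNC and $N_{\mathcal C_1}(\bar\mu)\cap(-N_{\mathcal C_2}(\bar\mu))=\{\mathbf 0_{\bar\mu}\}$, but*
$$
\bar\xi\in\hat N_{\mathcal C_1\cap\mathcal C_2}(\bar\mu)\setminus\bigl(N_{\mathcal C_1}(\bar\mu)+N_{\mathcal C_2}(\bar\mu)\bigr).
$$

The measures at which the regular notions always agree have a geometric description. A *DC hypersurface* is the graph, in some orthonormal coordinates, of a difference of two convex functions on $\mathbb R^{d-1}$.

**Corollary 3.5 (Where the regular notions agree).** *The identity $\hat\partial\mathcal J(\bar\mu)=\hat\partial^s\mathcal J(\bar\mu)$ holds for all $\mathcal J$ if and only if the nonatomic part of $\bar\mu$ gives no mass to any DC hypersurface.*

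The condition holds for mixtures of atomic and absolutely continuous measures. It also holds for all measures on $\mathbb R$, so for $d=1$ the general subgradients and normal cones coincide with their strong versions. In higher dimensions, no assumption on the base point guarantees the same for general subgradients.

**Proposition 3.6 (The limiting notions differ at every measure).** *If $d\ge2$, then for every $\bar\mu\in\mathcal P_2(\mathbb R^d)$ there is a Lipschitz functional with $\partial\mathcal J(\bar\mu)\ne\partial^s\mathcal J(\bar\mu)$.*

### 3.1 Discussion

**Relation to classical variational analysis.** The fuzzy sum rule holds for all Lipschitz functions on a Hilbert space [16], with no compactness assumption. Its failure here is caused by the restriction to optimal plans: the proof of Theorem 3.3 shows that strong regular subgradients always satisfy it. In the same way, Theorem 3.4 shows that the strong cones in the intersection rule of [1] cannot be replaced by standard ones.

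**Sharpness and limitations.** For $d=2$, Theorems 3.1 and 3.2 give the exact formula
$$
\sup\bigl\{\operatorname{gap}^s(\bar\xi,\mathcal J):\mathcal J\text{ Lipschitz},\ \bar\xi\in\hat\partial\mathcal J(\bar\mu)\bigr\}=\Delta(\bar\xi).
$$
We do not know the best constant for $d\ge3$. We also do not know whether Theorem 3.4 extends to tangent vectors of mean zero. This assumption does not restrict $\bar\mu$, since adding a constant to $V$ preserves both tangency and $\Delta$.

## 4 Application to optimality conditions

We return to (1.1), starting with a case in which the two conditions agree.

**Corollary 4.1 (Subgradients induced by maps).** *For every $\mathcal J$, the sets $\partial\mathcal J(\mu)$ and $\partial^s\mathcal J(\mu)$ contain the same variations of the form $(\mathrm{Id},f)_\#\mu$. Hence the two conditions in (1.1) are equivalent if all elements of $\partial\mathcal J(\mu^*)$ are induced by maps.*

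*Proof.* Let $\xi_k\to(\mathrm{Id},f)_\#\mu$ be regular subgradients as in Definition 2.2. For every bounded continuous $h$,
$$
\Delta(\xi_k)^2\le\int|v-h(x)|^2\,\mathrm d\xi_k\longrightarrow\int|f-h|^2\,\mathrm d\mu.
$$
Thus $\Delta(\xi_k)\to0$, and the strong subgradients $\xi_k^{\rm at}$ have the same limit. For the last claim, a normal that cancels a subgradient induced by a map is itself induced by a map. ∎

For objectives whose subgradients split mass, the strong condition can be strictly sharper. This already happens for projections.

**Example 4.2 (A spurious projection).** Let $X\sim\bar\mu$ be uniform on $[0,1]e_1\subset\mathbb R^d$, with $d\ge2$. Let $V=e_1\pm e_2$, with an independent fair sign, and let $\bar\xi$ and $\hat\mu$ be the laws of $(X,V)$ and $X+V$. The pair $(X,X+V)$ gives the unique optimal plan from $\bar\mu$ to $\hat\mu$, since the first coordinates must be coupled monotonically. Moreover, $\Delta(\bar\xi)=1$. Take $\mathcal C$ from Theorem 3.4(i) and consider
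$$
\inf_{\mu\in\mathcal C}\ \mathcal J(\mu),\qquad\mathcal J(\mu):=\tfrac12W_2(\mu,\hat\mu)^2.
$$
By [1, Section 2.4.1], $\partial\mathcal J(\bar\mu)$ is nonempty and consists of laws of pairs $(X,X-Z)$ with $Z\sim\hat\mu$ and $(X,Z)$ optimal. Hence $\partial\mathcal J(\bar\mu)=\{-\bar\xi\}$, and
$$
\mathbf 0_{\bar\mu}\in\partial\mathcal J(\bar\mu)+N_{\mathcal C}(\bar\mu),\qquad
\mathbf 0_{\bar\mu}\notin\partial\mathcal J(\bar\mu)+N^s_{\mathcal C}(\bar\mu).
$$
The strong condition is right to reject $\bar\mu$. If $\bar\mu$ were a local minimizer, every $Y$ close to $X$ with law in $\mathcal C$ would satisfy $\|Y-X-V\|\ge\|V\|$. Equivalently, $\mathbb E\langle V,Y-X\rangle\le\frac12\|Y-X\|^2$, which would make $\bar\xi$ a strong regular normal.

## A Auxiliary results

**Lemma A.1 (Rearrangements).** *Fix $\xi\in\mathrm{Tan}(\mu)$ and $f\in L^2(\mu)$. As $r\to0$, uniformly over the triples with $(X,V)\sim\xi$, $X'\sim\mu$, and $\|X'-X\|\le r$,*
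$$
\text{(i)}\quad\mathbb E\langle V,X'-X\rangle\le o(r),\qquad\qquad\text{(ii)}\quad\|f(X')-f(X)\|\to0.
$$

*Proof.* (i) Given $\varepsilon>0$, glue a variable $U$ such that $\|U-V\|\le\varepsilon$ and $(X,X+tU)$ is optimal, where $t>0$ depends only on $\xi$ and $\varepsilon$. Optimality gives $\|X+tU-X'\|\ge\|tU\|$, that is, $2t\,\mathbb E\langle U,X'-X\rangle\le\|X'-X\|^2$. Hence $\mathbb E\langle V,X'-X\rangle\le\varepsilon r+r^2/(2t)$.

(ii) For every Lipschitz $h$ we have $\|f(X')-f(X)\|\le2\|f-h\|_{L^2(\mu)}+\operatorname{Lip}(h)\,r$, and Lipschitz functions are dense in $L^2(\mu)$. ∎

For a convex function $\psi:\mathbb R^d\to\mathbb R$, put
$$
D_\psi(x):=\operatorname{span}\bigl(\partial\psi(x)-\partial\psi(x)\bigr),\qquad w_\psi(x,n):=\psi'(x;n)+\psi'(x;-n).
$$
The number $w_\psi(x,n)$ is the width of $\partial\psi(x)$ in the direction $n$. It is Borel in $x$, and it is a seminorm in $n$ with kernel $D_\psi(x)^\perp$. The dimensions and selections used below can therefore be taken measurable [17, Chapter 14].

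**Lemma A.2 (Directions of splitting; cf. [14]).** *Let $\mu\in\mathcal P_2(\mathbb R^d)$ have set of atoms $A$. There is a convex $1$-Lipschitz function $\varphi$ such that $D:=D_\varphi$ has the following properties.*

*(i) $D(x)\ne\mathbb R^d$ for $\mu$-a.e. $x\notin A$.*

*(ii) For every proper lower semicontinuous convex $\psi$, the set $\partial\psi(x)$ lies in a translate of $D(x)$ for $\mu$-a.e. $x$. For every tangent $(X,V)$ at $\mu$, we have $V-\mathbb E[V|X]\in D(X)$ a.s.*

*In addition:*

*(iii) If $(X,V)$ is tangent at $\mu$ and $\ell$ is a line with direction $n$, then $\langle V-V^{\rm at},n\rangle=0$ a.s. on $\{X\in\ell\}$.*

*Proof.* Let $(\varphi_k)_{k\ge1}$ be a maximizing sequence for $\int\dim D_\psi\,\mathrm d\mu$ among convex $1$-Lipschitz functions vanishing at $0$, and set $\varphi=\sum_k2^{-k}\varphi_k$. Since $D_{\psi+\chi}=D_\psi+D_\chi$ for finite convex functions, $D\supseteq D_{\varphi_k}$ for all $k$. So $\varphi$ is a maximizer. Comparing it with $(\varphi+\psi)/2$ shows that $D_\psi\subseteq D$ a.e. for every convex $1$-Lipschitz $\psi$, and hence for every convex Lipschitz $\psi$.

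(i) If $D(x)=\mathbb R^d$, then $\partial\varphi(x)$ has nonempty interior. By monotonicity, these interiors are disjoint for distinct $x$. So there are only countably many such points.

(ii) For large integers $R$, the function $\psi_R=\inf_y\{\psi(y)+R|\cdot-y|\}$ is convex and Lipschitz. Moreover, $\partial\psi_R(x)$ contains all elements of $\partial\psi(x)$ of norm at most $R$. This proves the first claim. The second follows if $(X,X+tV)$ is optimal, and it passes to $W_\mu$-limits.

(iii) By monotonicity, the intervals $\langle\partial\psi(x),n\rangle$ are ordered as $x$ runs along $\ell$. Only countably many of them contain more than one point. If $(X,X+tV)$ is optimal, then $\langle V,n\rangle$ is therefore a function of $X$ on $\{X\in\ell\setminus A\}$. This also passes to $W_\mu$-limits. ∎

**Lemma A.3 (Norm bound).** *Regular and general subgradients of an $L$-Lipschitz functional have norm at most $L$.*

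*Proof.* Let $(X,V)$ be a regular subgradient. If $(X,X+tU)$ is optimal for small $t$, then (2.2) gives $\mathbb E\langle V,U\rangle\le L\|U\|$. By tangency, $\|U-V\|$ can be made arbitrarily small. The resulting bound passes to limits. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $(X,V)\sim\xi$, let $A$ be the set of atoms of $\mu$, and write $b(X)=\mathbb E[V|X]$.

*Step 1: $\xi^{\rm at}$ is a regular subgradient.* Let $V_1,V_2,\dots$ equal $V$ on $\{X\in A\}$, and elsewhere be conditionally independent copies of $V$ given $X$. Each $(X,V_i)$ has law $\xi$, and the averages of the $V_i$ converge to $V^{\rm at}$ in $L^2$. By (2.1), $\xi^{\rm at}$ is tangent.

Now let $(X,U)\sim\xi^{\rm at}$ and let $(X,Y)$ be optimal. Put $\tilde V=U$ on $\{X\in A\}$. Elsewhere, draw $\tilde V$ from the disintegration $\xi_X$, conditionally independently of $Y$ given $X$. Then $(X,\tilde V)\sim\xi$ and $\mathbb E\langle\tilde V,Y-X\rangle=\mathbb E\langle U,Y-X\rangle$. So (2.2) for $\xi$ implies (2.2) for $\xi^{\rm at}$, and we may assume that $\xi=\xi^{\rm at}$.

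*Step 2: changing the anchor.* Let $(X,V,Y)$ be any triple with $(X,V)\sim\xi$, and put $r=\|Y-X\|$. Glue $X'\sim\mu$ so that $(X',Y)$ is optimal. Then $\|Y-X'\|\le r$ and $\|X'-X\|\le2r$. Define $V'$ as follows.

- On $\{X'\notin A\}$, put $V'=b(X')$.
- On $\{X'=X\in A\}$, put $V'=V$.
- For $a\in A$, on $\{X'=a\ne X\}$ draw $V'$ from the conditional law of $V$ given $\{X=a\ne X'\}$.

The two events in the last item have the same probability, so $(X',V')\sim\xi$. The union $B$ of all these events satisfies
$$
\mathbb P(B)\le\sum_{a\in A}\|\mathbf 1_{\{a\}}(X)-\mathbf 1_{\{a\}}(X')\|^2.
$$
Each term is at most $2\mu(\{a\})$, so $\mathbb P(B)\to0$ as $r\to0$ by Lemma A.1(ii). Outside $B$ we have $|V'-V|\le|b(X')-b(X)|$. Since $V$ and $V'$ have a fixed square-integrable law, it follows that $\|V'-V\|\to0$ uniformly.

*Step 3.* We apply (2.2) to $(X',V',Y)$ and then use Lemma A.1(i):
$$
\begin{aligned}
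\mathcal J(Y)-\mathcal J(\mu)&\ge\mathbb E\langle V',Y-X'\rangle-o(r)\\
&\ge\mathbb E\langle V,Y-X\rangle-\mathbb E\langle V,X'-X\rangle-o(r)\ \ge\ \mathbb E\langle V,Y-X\rangle-o(r).\qquad∎
\end{aligned}
$$

### B.2 Proof of Theorem 3.2

Lemma A.2(iii) gives $d\ge2$. Let $(\bar X,\bar V)\sim\bar\xi$. By translating the space, adding a linear function of the mean, and rescaling the functionals, we may assume
$$
\mathbb E\bar X=0,\qquad\mathbb E\bar V=0,\qquad\|\bar V\|=1.
$$
Write $\Delta=\Delta(\bar\xi)\le1$ and $b(\bar X)=\mathbb E[\bar V|\bar X]$. Let $A$ be the set of atoms of $\bar\mu$, put $S=\mathbb R^d\setminus A$, and take $\varphi$ and $D$ from Lemma A.2.

We construct a family of measures in which particles slide freely along slightly tilted lines. The tilt lets us read the position of a particle on its line from a coordinate that optimal plans cannot split. The functional will be an exact penalty for this family.

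**Constants.** Fix $\varepsilon\in(0,1/10]$. Choose an integer $m\ge2$, depending only on $\bar\xi$ and $\varepsilon$, such that
$$
\|(\bar V-b(\bar X))\mathbf 1_B\|\le\varepsilon\quad\text{for every event }B\text{ with }\mathbb P(B)\le4/m.
\tag{B.1}
$$
Set
$$
\eta=\frac{\varepsilon}{2m\sqrt d},\qquad\kappa=\frac{\eta}{8\sqrt m},\qquad\theta=\frac{\kappa\varepsilon}{4\sqrt m},\qquad L=1+\frac3\theta.
$$

**Directions.** By Lemma A.2(i), there is a Borel unit vector field $\tau$ on $S$ with $\tau\perp D$ a.e. Choose a Borel orthonormal frame $r_1,\dots,r_d$ on $S$ that takes finitely many values and satisfies $|r_1-\tau|\le\theta$.

By Lemma A.2(ii), the component of $\bar V-\bar V^{\rm at}$ along $r_1(\bar X)$ has norm at most $\theta$. After reordering $r_2,\dots,r_d$, its component along $r_2(\bar X)$ has norm at least $(\Delta-\theta)/\sqrt{d-1}$. Define
$$
n=\kappa r_1+\sqrt{1-\kappa^2}\,r_2\ \text{ on }S,\qquad n=0\ \text{ on }A,\qquad\beta=\langle b,n\rangle.
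$$
Since $|n-r_2|\le2\kappa$ on $S$ and $\theta+2\kappa\le\varepsilon$,
$$
\|\langle\bar V,n(\bar X)\rangle-\beta(\bar X)\|\ge\frac{\Delta}{\sqrt{d-1}}-\varepsilon.
\tag{B.2}
$$

**Rounding.** For $a\in\mathbb R$ and $k\in\mathbb Z$, put
$$
q(a,\sigma)=2^k\lfloor2^{-k}a\rfloor\qquad\text{if }\sigma\in[2^k,2^{k+1-1/m}].
$$
Interpolate affinely in $\sigma$ on $[2^{k+1-1/m},2^{k+1}]$, and set $q(a,0)=a$. The interpolation interval has length at least $2^k/m$, and $q$ changes on it by at most $2^k$. Thus $q(a,\cdot)$ is $m$-Lipschitz on $[0,\infty)$.

Since $\bar\mu$ has no atoms in $S$, we can divide $S$ into Borel sets $S_1,\dots,S_m$ of equal measure. For $s\ge0$, let $Q_s(x)=x$ on $A$, and
$$
Q_s(x)=\sum_{i=1}^dq\bigl(\langle x,r_i(x)\rangle,\ 2^{j/m}\eta s\bigr)\,r_i(x)\qquad\text{for }x\in S_j.
$$
These maps have three properties.

- **(Q1)** $Q_0=\mathrm{Id}$ and $|Q_s-Q_{s'}|\le\varepsilon|s-s'|$.
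- **(Q2)** For $s>0$, the set $Q_s(S)$ is countable.
- **(Q3)** For $s>0$ and every $j$, with at most one exception, there is $\delta_j>\eta s/2$ such that $\langle Q_s,r_1\rangle\in\delta_j\mathbb Z$ on $S_j$.

The first two are immediate. For (Q3), the fractional parts of $j/m+\log_2(\eta s)$ are equally spaced, so at most one lies in $(1-1/m,1)$. The factors $2^{j/m}$ thus let the mesh grow continuously while at most $1/m$ of the mass is between two lattices.

A *cell* is either $A$ or the intersection of some $S_j$ with a level set of the frame. There are finitely many cells.

**The family.** A *parameter* is a tuple $p=(s,z,X,T)$, where $s\ge0$, $z\in\mathbb R^d$, $X\sim\bar\mu$, and $T$ is a real random variable with $\|T\|\le s$. Let $\nu_p$ be the law of
$$
F_p=Q_s(X)+T\,n(X)+z,\qquad\text{so that}\qquad\|F_p-z-X\|\le2s.
$$
Finally, define
$$
g(\nu)=\sup\bigl\{\mathbb E\langle V,Y-X'\rangle:\ (X',V)\sim\bar\xi,\ Y\sim\nu,\ (X',Y)\text{ optimal}\bigr\}.
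$$
Then $|g(\nu)|\le W_2(\nu,\bar\mu)$, and $g$ is translation invariant because $\mathbb E\bar V=0$. Consequently,
$$
g(\nu)\le\mathbb E[T\beta(X)]+3s+W_2(\nu,\nu_p)\qquad\text{for all }\nu\text{ and }p.
\tag{B.3}
$$
The next lemma says that, close to the family, optimal plans detect essentially only the barycenter of $\bar\xi$.

**Lemma B.1 (Hidden motion).** *There is $s_0>0$ such that, whenever $0<s\le s_0$ and $W_2(\nu,\nu_p)\le\theta s$,*
$$
g(\nu)\le\mathbb E[T\beta(X)]+7\varepsilon s.
$$

*Proof.* We may assume $z=0$. Take $(X',V,Y)$ as in the definition of $g$, and glue $(X,T)$ so that $\|Y-F_p\|\le\theta s$. Then
$$
\|Y-X'\|\le\|Y-X\|\le3s,\qquad\|X-X'\|\le6s.
$$
All error terms below refer to $s\to0$ and are uniform in these choices.

*Step 1: reduction to a correlation.* By Lemma A.1(i) and (Q1),
$$
\mathbb E\langle V,Y-X'\rangle\le\mathbb E\langle V,Y-X\rangle+o(s)\le\mathbb E[T\langle V,n(X)\rangle]+2\varepsilon s+o(s).
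$$
Let $B_0$ be the event that $X$ and $X'$ lie in different cells. Lemma A.1(ii) gives $\mathbb P(B_0)=o(1)$ and $\|\beta(X)-\beta(X')\|=o(1)$. In particular, $\|V\mathbf 1_{B_0}\|=o(1)$, while $n(X)=n(X')$ outside $B_0$. With $U=\langle V-b(X'),n(X')\rangle$, we obtain
$$
\mathbb E\langle V,Y-X'\rangle\le\mathbb E[T\beta(X)]+\mathbb E[TU]+2\varepsilon s+o(s).
$$
It remains to prove that $\mathbb E[TU]\le4\varepsilon s$ for small $s$. Note that $\mathbb E[U|X']=0$, that $\|U\|\le1$, and that $U=0$ on $\{X'\in A\}$.

*Step 2: recovering $T$ from $X'$.* The pair $(X',Y-X')$ is tangent. By Lemma A.2(ii), the variable
$$
Z=\langle X',r_1(X')\rangle+\langle Y-X',\tau(X')\rangle
$$
is a function of $X'$ on $\{X'\in S\}$.

Suppose that $X'\in S_j$, where $j$ is not the exceptional index in (Q3). Let $[Z]$ be the point of $\delta_j\mathbb Z$ nearest to $Z$, with ties rounded down. Let $\hat T$ be $(Z-[Z])/\kappa$, truncated to $[-\sqrt m\,s,\sqrt m\,s]$. In all other cases, put $\hat T=0$. Then $\hat T$ is a bounded function of $X'$, so $\mathbb E[\hat TU]=0$.

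The variable $R=\theta|Y-X'|+|Y-F_p|$ satisfies $\|R\|\le4\theta s$. Let $B$ be the union of the four events
$$
B_0,\qquad\{X'\text{ lies in the exceptional }S_j\},\qquad\{|T|>\sqrt m\,s\},\qquad\{R>\kappa\varepsilon s\}.
$$
For small $s$, each has probability at most $1/m$, the last two by Chebyshev's inequality. On $\{X'\in S_j\}\setminus B$, the frames at $X$ and $X'$ agree, and
$$
|Z-\langle Q_s(X),r_1(X)\rangle-\kappa T|=|Z-\langle F_p,r_1(X)\rangle|\le R.
$$
On the same event, $\kappa|T|+R\le\eta s/4<\delta_j/2$. Hence $[Z]=\langle Q_s(X),r_1(X)\rangle$, and $|T-\hat T|\le R/\kappa\le\varepsilon s$.

*Step 3.* Since $\|(T-\hat T)\mathbf 1_B\|\le s+\sqrt m\,s\sqrt{4/m}=3s$, (B.1) gives
$$
\mathbb E[TU]=\mathbb E[(T-\hat T)U]\le\varepsilon s+3s\,\|U\mathbf 1_B\|\le4\varepsilon s.\qquad∎
$$

**The functional.** Put $K=3/s_0$ and
$$
c(p)=\mathbb E[T\beta(X)]+8\varepsilon s+Ks^2,\qquad\mathcal J(\nu)=\inf_p\bigl\{c(p)+L\,W_2(\nu,\nu_p)\bigr\}.
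$$
For all $\nu$ and $p$,
$$
g(\nu)+\varepsilon s\le c(p)+L\,W_2(\nu,\nu_p).
\tag{B.4}
$$
Indeed, this follows from (B.3) if $W_2(\nu,\nu_p)\ge\theta s$ or $s\ge s_0$, and from Lemma B.1 otherwise. Therefore $\mathcal J$ is finite, $L$-Lipschitz, and translation invariant, with $\mathcal J\ge g$ and $\mathcal J(\bar\mu)=0$. In particular,
$$
\bar\xi\in\hat\partial\mathcal J(\bar\mu).
\tag{B.5}
$$

We check that the infimum is attained. Along a minimizing sequence, $s_k$ is bounded by (B.4). Then $W_2(\nu,\nu_{p_k})$ and $z_k$ are bounded, and the laws of $(X_k,T_k)$ are tight. Passing to a subsequence and using Skorokhod's theorem, we may assume that $s_k\to s$, $z_k\to z$, and $(X_k,T_k)\to(X,T)$ a.s. Then $X_k\to X$ strongly and $T_k\to T$ weakly in $L^2$, so $p=(s,z,X,T)$ is a parameter. By (Q1) and Lemma A.1(ii), $F_{p_k}\to F_p$ in probability and $c(p_k)\to c(p)$. Narrow lower semicontinuity of $W_2$ shows that $p$ is a minimizer.

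By (B.4), every minimizer satisfies
$$
\varepsilon s\le\mathcal J(\nu)-g(\nu)\le(L+1)\,W_2(\nu,\bar\mu).
\tag{B.6}
$$

Let $G(Y)=\mathbb E\varphi(Y-\mathbb EY)$. This functional is $1$-Lipschitz and translation invariant.

**Lemma B.2 (Subgradients on the family).** *Let $\lambda\in[0,1]$, and let $(Y,V)$ be a regular subgradient of $\mathcal J-\lambda G$ at $\nu$ with $\|V\|\le2$. Let $p=(s,z,X,T)$ be a minimizer for $\mathcal J(\nu)$. Then $\nu=\nu_p$, so we may glue $(X,T)$ in such a way that $Y=F_p$. If the subgradient is strong, or if $s>0$, then*
$$
\|\langle V,n(X)\rangle-\beta(X)\|\le10\varepsilon+2\lambda+2Ks.
\tag{B.7}
$$

*Proof.* If $\nu\ne\nu_p$, then $\mathcal J-\lambda G$ decreases at rate at least $L-1>2$ along a unit-speed geodesic from $\nu$ to $\nu_p$. This contradicts (2.2).

Suppose that the subgradient is strong. For $t>0$ and a real random variable $h$ with $\|h\|\le1$, the tuple $p_t=(s+t,z,X,T+th)$ is a parameter. By (Q1),
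$$
\|F_{p_t}-Y-th\,n(X)\|\le\varepsilon t,\qquad\|F_{p_t}-Y\|\le2t.
$$
Moreover, $\mathcal J(F_{p_t})-\mathcal J(Y)\le c(p_t)-c(p)$. We test (2.2) with $F_{p_t}$, divide by $t$, and let $t\to0$. This gives
$$
\mathbb E[h\langle V,n(X)\rangle]-2\varepsilon\le\mathbb E[h\beta(X)]+8\varepsilon+2Ks+2\lambda.
$$
Taking the supremum over $h$ proves (B.7).

Suppose now only that $s>0$. By Theorem 3.1, applied at $\nu$, the pair $(Y,V^{\rm at})$ is a strong regular subgradient of norm at most $2$. Thus (B.7) holds for $V^{\rm at}$. On $\{X\in S\}$, the point $Y$ lies on the line $z+Q_s(X)+\mathbb R\,n(X)$. By (Q2), there are only countably many such lines. Lemma A.2(iii), applied at $\nu$ to each of them, gives $\langle V-V^{\rm at},n(X)\rangle=0$ a.s. on $\{X\in S\}$. On $\{X\in A\}$ we have $n(X)=0$. Hence (B.7) holds for $V$. ∎

The remaining case $s=0$ corresponds to the translates of $\bar\mu$.

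**Lemma B.3 (Subgradients at the base point).** *If $\varepsilon$ is small enough, then $\mathcal J-\sqrt\varepsilon\,G$ has no regular subgradient of norm at most $2$ at any translate of $\bar\mu$.*

*Proof.* Put $\omega=\frac12\int w_\varphi(x,n(x))\,\mathrm d\bar\mu(x)$. Here $n$ depends on $\varepsilon$, but $\varphi$ does not. We first show that $\liminf_{\varepsilon\to0}\omega>0$. Otherwise, $w_\varphi(x,n(x))\to0$ a.e. along some sequence $\varepsilon\to0$. The seminorm $w_\varphi(x,\cdot)$ has kernel $D(x)^\perp$, so the projection of $n(x)$ onto $D(x)$ tends to zero a.e. Since $\bar V-b(\bar X)\in D(\bar X)$, dominated convergence contradicts (B.2).

Suppose that a subgradient as in the statement exists. By translation invariance and Theorem 3.1, there is then a strong regular subgradient $(X,V)$ at $\bar\mu$ with $\|V\|\le2$. Let $H$ be a fair sign independent of $(X,V)$, and let $Y=F_p$ for $p=(s,0,X,sH)$. Then $|\mathbb EY|\le\varepsilon s$, and
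$$
\mathbb E\langle V,Y-X\rangle\ge-2\varepsilon s,\qquad\mathcal J(Y)\le8\varepsilon s+Ks^2.
$$
By convexity of $\varphi$,
$$
G(Y)\ge\mathbb E\varphi\bigl(X+sH\,n(X)\bigr)-2\varepsilon s\ge G(\bar\mu)+(\omega-2\varepsilon)s.
$$
Inserting these estimates in (2.2) and letting $s\to0$ yields $\sqrt\varepsilon\,(\omega-2\varepsilon)\le10\varepsilon$. This is false for small $\varepsilon$. ∎

**Conclusion of the proof.** Take $\varepsilon$ as in Lemma B.3, and set $\mathcal J_2=\sqrt\varepsilon\,G$ and $\mathcal J_1=\mathcal J-\mathcal J_2$. Then (i) is (B.5), and (ii) holds once $\sqrt\varepsilon\le\rho$.

For (iii), let $(\bar X_k,\bar V_k,Y_k,V_k)$ be admissible for $\operatorname{gap}^s(\bar\xi,\mathcal J)$ or for $\operatorname{gap}(\bar\xi,\mathcal J_1)$. Terms with $\|V_k\|>2$ satisfy $\|V_k-\bar V_k\|\ge1\ge\Delta$, so we may assume $\|V_k\|\le2$. Lemma B.2 gives $Y_k=F_{p_k}$ for minimizers $p_k=(s_k,z_k,X_k,T_k)$. Estimate (B.7) applies in both cases: the subgradients are strong in the first, and $s_k>0$ by Lemma B.3 in the second.

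By (B.6), $s_k\to0$. Thus $|z_k|\le|\mathbb EY_k|+2s_k\to0$, and $\|X_k-\bar X_k\|\to0$. As in Step 1 of Lemma B.1,
$$
\|\langle\bar V_k,n(X_k)-n(\bar X_k)\rangle\|+\|\beta(X_k)-\beta(\bar X_k)\|\to0.
$$
Since $|n|\le1$, comparing (B.2) with (B.7) gives
$$
\liminf_{k\to\infty}\|V_k-\bar V_k\|\ge\frac{\Delta}{\sqrt{d-1}}-11\varepsilon-2\sqrt\varepsilon.
$$
This proves (iii) for small $\varepsilon$. ∎

### B.3 Proof of Theorem 3.3

Theorem 3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. If $\Delta(\bar\xi)>0$, apply Theorem 3.2 with $2\rho<\Delta(\bar\xi)/\sqrt{d-1}$. The functional $\mathcal J_1+\mathcal J_2$ violates (c). By Lemma A.3, (d) would give $\operatorname{gap}(\bar\xi,\mathcal J_1)\le\rho$, which is false. Thus each of (c) and (d) implies (a).

For (a) ⇒ (d), we use Lions' lift and the proximal fuzzy sum rule [16, Theorem 1.8.3]. Applied twice, this rule gives the following statement. If a sum of three Lipschitz functions on a Hilbert space has a local minimum, then the three functions have proximal subgradients, at points arbitrarily close to the minimizer, whose sum is arbitrarily small.

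Realize $(X,V)\sim\bar\xi$ in $\mathbb H=L^2([0,1];\mathbb R^d)$. By Theorem 3.1, $\bar\xi$ is a strong regular subgradient of $\mathcal J_1+\mathcal J_2$. Therefore
$$
Y\mapsto\mathcal J_1(Y)+\mathcal J_2(Y)+\Bigl(\tfrac\rho2\|Y-X\|-\mathbb E\langle V,Y\rangle\Bigr)
$$
has a local minimum at $X$. We obtain $Y_i,V_i\in\mathbb H$ and $M>0$ with $\|Y_i-X\|\le\rho$, $\|V_1+V_2-V\|\le\rho$, and
$$
\mathcal J_i(Y')\ge\mathcal J_i(Y_i)+\mathbb E\langle V_i,Y'-Y_i\rangle-M\|Y'-Y_i\|^2.
\tag{B.8}
$$
Since $\mathcal J_i$ is Lipschitz, we can enlarge $M$ so that (B.8) holds for all $Y'\in\mathbb H$.

The laws of $(Y_i,V_i,Y')$ with $Y'\in\mathbb H$ are $W_2$-dense among all laws of triples whose first two components are distributed as $(Y_i,V_i)$. To see this, divide $\mathbb R^{2d}$ into small cubes, and give $Y'$ the desired conditional law on the preimage of each cube. By continuity, (B.8) therefore holds on every probability space.

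Taking $Y'$ with the same law as $Y_i$ now gives $\|Y_i+tV_i-Y'\|\ge\|tV_i\|$ for $t=1/(2M)$. Hence $(Y_i,Y_i+tV_i)$ is optimal, and $(Y_i,V_i)$ is tangent. By (B.8), it is a strong regular subgradient of $\mathcal J_i$. ∎

### B.4 Proof of Theorem 3.4

**Lemma B.4 (Sublevel sets).** *Let $\Phi$ be Lipschitz, with $\Phi(Y+z)=\Phi(Y)+\langle u,z\rangle$ for some $u\ne0$ and all $z\in\mathbb R^d$. Then all subgradients of $\Phi$ have mean $u$. For each of the four notions in Definition 2.2, every nonzero normal to $\{\Phi\le0\}$ is a positive multiple of a subgradient of $\Phi$ of the same kind.*

*Proof.* Testing with translations proves the first claim. Let $(Y,V)$ be a regular normal, and put $\alpha=\langle\mathbb EV,u\rangle/|u|^2$. Testing with $Y-tu$ gives $\alpha\ge0$.

Given $Y'$, let $z=-(\Phi(Y')-\Phi(Y))\,u/|u|^2$. Then $\Phi(Y'+z)=\Phi(Y)\le0$ and $|z|=O(\|Y'-Y\|)$. Also, $(Y,Y'+z)$ is optimal whenever $(Y,Y')$ is. Testing with $Y'+z$ yields
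$$
\alpha\bigl(\Phi(Y')-\Phi(Y)\bigr)\ge\mathbb E\langle V,Y'-Y\rangle-o(\|Y'-Y\|).
$$
Thus $(Y,V)$ is a regular subgradient of $\alpha\Phi$, and a strong one if the normal is strong. By Lemma A.3, $\|V\|\le\alpha\operatorname{Lip}(\Phi)$. So $\alpha>0$ for nonzero regular normals, and $\alpha$ has a positive limit along any sequence of regular normals with a nonzero limit. Dividing by $\alpha$ finishes the proof. ∎

Let $u$ be the mean of $\bar\xi$. Apply Theorem 3.2 with $\rho\le1/4$ and $2\rho<\Delta(\bar\xi)/\sqrt{d-1}$. Choose a unit vector $u_2$ that is not parallel to $u$, and put $u_1=u-u_2$. Define
$$
\Phi_1(Y)=\mathcal J_1(Y)-\langle u_2,\mathbb EY\rangle+c_1,\qquad\Phi_2(Y)=\mathcal J_2(Y)+\langle u_2,\mathbb EY\rangle+c_2,
$$
with constants chosen so that $\Phi_i(\bar\mu)=0$. Let $\mathcal C=\{\Phi_1+\Phi_2\le0\}$ and $\mathcal C_i=\{\Phi_i\le0\}$. By Theorem 3.2(i), $\bar\xi$ is a regular normal to $\mathcal C$, and hence to its subset $\mathcal C_1\cap\mathcal C_2$.

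(i) If $\bar\xi\in N^s_{\mathcal C}(\bar\mu)$, then Lemma B.4 and a comparison of means give $\bar\xi\in\partial^s(\mathcal J_1+\mathcal J_2)(\bar\mu)$. This contradicts Theorem 3.2(iii).

(ii) By Lemma B.4, the mean of a nonzero normal to $\mathcal C_i$ is a positive multiple of $u_i$. Since $u_1$ and $u_2$ are linearly independent, the qualification condition follows.

Suppose that $(X,V_1+V_2)\sim\bar\xi$, where $(X,V_i)$ is normal to $\mathcal C_i$. Comparing means shows that both multiples in Lemma B.4 equal $1$. Hence $(X,V_1+u_2)$ is a general subgradient of $\mathcal J_1$, and $\|V_2-u_2\|\le\rho$ by Lemma A.3. This gives $\operatorname{gap}(\bar\xi,\mathcal J_1)\le\rho$, a contradiction.

It remains to show that $\mathcal C_2$ is SNC. We have $|\mathcal J_2(Y)-\mathcal J_2(Y')|\le\frac12\mathbb E|Y-Y'|$. A strong regular subgradient $(Y,V)$ of $\mathcal J_2$ therefore satisfies $\mathbb E\langle V,U\rangle\le\frac12\mathbb E|U|$ for all $U\in L^2$, so $|V|\le\frac12$ a.s. Strong regular normals to $\mathcal C_2$ thus have the form $(Y,\alpha(u_2+V))$, with arrows of length between $\alpha/2$ and $3\alpha/2$. Along a narrowly convergent sequence, tightness bounds $\alpha$, so the arrows are uniformly bounded. If the base measures converge in $W_2$, then so do the normals. ∎

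### B.5 Proof of Corollary 3.5

We use Zajíček's theorem [15]. It states that the nondifferentiability set of a convex function on $\mathbb R^d$ is covered by countably many DC hypersurfaces, and that each DC hypersurface is contained in such a set. By Lemma A.2(ii), the condition on $\bar\mu$ is therefore equivalent to $D(x)=\{0\}$ for a.e. $x\notin A$. In that case $\Delta$ vanishes on $\mathrm{Tan}(\bar\mu)$, and Theorem 3.1 applies.

Otherwise, there are Borel selections $y_\pm(x)\in\partial\varphi(x)$ that differ on a set of positive measure outside $A$. For $X\sim\bar\mu$ and an independent fair sign $H$, the pair $(X,y_H(X))$ is optimal. Thus $(X,y_H(X)-X)$ is tangent and has positive diffuse splitting, and Theorem 3.3 applies. ∎

### B.6 Proof of Proposition 3.6

Choose nonatomic measures $\mu_k\to\bar\mu$, each carried by finitely many lines parallel to $e_1$. Write $\operatorname{sd}(Y)=\|Y-\mathbb EY\|$. After small dilations, we may assume that the numbers $\operatorname{sd}(\mu_k)$ differ from each other and from $\operatorname{sd}(\bar\mu)$.

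Let $\xi_k=\mu_k\times\frac12(\delta_{e_2}+\delta_{-e_2})$. This variation is tangent: for small $t$, each point $x$ on the lines is a nearest point of their union to $x\pm te_2$. Moreover, $\xi_k\to\bar\xi:=\bar\mu\times\frac12(\delta_{e_2}+\delta_{-e_2})$.

For each $\xi_k$, carry out the construction of Section B.2 up to Lemma B.1, with $\varepsilon=1/10$, $m=400$, $\tau=e_1$, and the standard frame. That lemma does not use the mean of the base measure. It uses $\tau$ only to know that $\langle Y-X',\tau(X')\rangle$ is a function of $X'$, which here follows from Lemma A.2(iii). We have $\beta=0$, and neither $L$ nor the constant vector $n$ depends on $k$.

Denote the resulting objects by $g_k$, $s_{0,k}$, and $\nu_{k,p}$, and set
$$
\mathcal I_k(\nu)=\inf_p\bigl\{8\varepsilon s+L\,W_2(\nu,\nu_{k,p})\bigr\},\qquad\mathcal J=\inf_k\mathcal I_k.
$$
These functionals are nonnegative and $L$-Lipschitz, and $\mathcal I_k(\mu_k)=0$. Lemma B.1 and (B.3) give $\mathcal I_k\ge\min\{g_k,8\varepsilon s_{0,k}\}$, so $\xi_k\in\hat\partial\mathcal I_k(\mu_k)$.

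Since $\operatorname{sd}$ is $1$-Lipschitz and translation invariant, $\mathcal I_j(\nu)\ge4\varepsilon\,|\operatorname{sd}(\nu)-\operatorname{sd}(\mu_j)|$ for all $j$. Hence $\mathcal J=\mathcal I_k$ near $\mu_k$, and $\bar\xi\in\partial\mathcal J(\bar\mu)$.

Now let $(Y,V)$ be a strong regular subgradient of $\mathcal J$ at any measure, and let $h$ be a real random variable with $\|h\|\le1$. For $t>0$, choose $k$ and $p$ that attain $\mathcal J(Y)$ up to $t^2$, and glue $F_p$ optimally to $Y$. With $p_t$ as in Lemma B.2, put $Y_t=Y+F_{p_t}-F_p$. Then
$$
\mathcal J(Y_t)\le\mathcal J(Y)+8\varepsilon t+t^2,\qquad\|Y_t-Y-th\,n\|\le\varepsilon t.
$$
Letting $t\to0$ in (2.2) and taking the supremum over $h$ gives
$$
\|\langle V,n\rangle\|\le8\varepsilon+\varepsilon\|V\|.
$$
This inequality passes to $W_2$-limits. For $\bar\xi$ it would read $\sqrt{1-\kappa^2}\le9/10$, which is false. Therefore $\bar\xi\notin\partial^s\mathcal J(\bar\mu)$. ∎
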